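# Consistency of the Regularized Factor-augmented Vector Autoregressive Estimator: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Daniele and Schnaitmann (2019) on $L_1$-penalized quasi-maximum likelihood estimation of a factor-augmented vector autoregressive (FAVAR) model. The theorem is false as stated: for a range of admissible penalties, the estimated loadings stay away from every rotation of the true ones. We prove a corrected theorem for the same penalized estimator, followed by a data-driven normalization. The proof writes the likelihood as a ridge regression and uses one comparison inequality and the row-wise first order conditions. Under the sample size condition of the original appendix, we recover corrected forms of all five original conclusions, at the claimed rates or better, for strong factors and for factors that are weak through sparsity. For other weak factors we obtain explicit bounds, some of which fall short of the original claims.

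## 1 Introduction

In this paper, we give a short consistency proof for the regularized FAVAR estimator of Daniele and Schnaitmann (2019), henceforth DS. The FAVAR model of Bernanke, Boivin and Eliasz (2005) summarizes a large panel by a few latent and observed factors. Likelihood theory for large factor models was developed by Bai and Li (2012), Bai and Liao (2016) and Bai, Li and Lu (2016). DS add an $L_1$ penalty on the loadings and allow weak factors. Their main result, Theorem 3.1, covers the loadings, the idiosyncratic variances, the factors, the idiosyncratic covariance matrix and the autoregressive matrices.

**That theorem is false as printed, so we cannot prove it at full strength.** With strong factors, halving the loading matrix changes the likelihood by a bounded amount. It lowers the penalty by an amount of order $\mu N$, where $\mu$ is the regularization parameter and $N$ the number of series. The scale of the loadings is therefore lost when $\mu N\to\infty$, which DS permit. We turn this observation into a counterexample. We then show that the estimator still finds the factor space, and that an $r\times r$ normalization, with $r$ the number of factors, restores consistency.

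The argument of DS uses eight lemmas. It also imports five lemmas from Daniele, Pohlmeier and Zagidullina (2019) and results of Fan, Liao and Mincheva (2013) and Bai, Li and Lu (2016). We use none of these and need no asymptotic expansion of the likelihood. After one lemma on sample moments, the core of our proof consists of three deterministic steps:

1. Compare the estimator with a shrunken copy of the true loadings, keeping the estimated variances fixed.
2. Change coordinates in the factor space.
3. Solve the normal equations row by row.

The shrinkage in the first step lets us handle every $\mu=o(1)$, down to the weakest factors that DS admit.

The tools come from earlier work. The regression form of the likelihood is the free energy of Neal and Hinton (1998) for the EM algorithm of Rubin and Thayer (1982). Hirose and Yamamoto (2015) use the resulting penalized regressions for computation. The low-rank comparison argument is familiar from Bunea, She and Wegkamp (2011) and Moon and Weidner (2015). The entrywise moment bounds and the thresholding step follow Bickel and Levina (2008) and Fan, Liao and Mincheva (2013). Our spectral norm bound adapts the trace exponential method of Ahlswede and Winter (2002), in the sequential form of Tsuda, Rätsch and Warmuth (2005).

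Related consistency results concern other estimators. Uematsu and Yamagata (2023) study penalized least squares, and Poignard and Terada (2025) study nonconvex penalties with uncorrelated errors. Ma and Liu (2022) describe a Bayesian counterpart of the scale problem, in which a prior distorts the size of the loadings but not their direction.

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and largest-entry norms, and $|\cdot|$ for the determinant of a matrix. The vector $\iota_j$ is the $j$-th coordinate vector. The symbols $\mathcal O$ and $\mathcal O_p$ denote upper bounds, and $x\lesssim y$ means $x\le Cy$ for a nonrandom constant $C$ independent of $N$ and $T$.

## 2 Econometric modeling framework

### 2.1 The FAVAR model

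Let $h_t=(f_t',g_t')'$ contain $r_1$ latent and $r_2$ observed factors, with $r=r_1+r_2$ fixed. For $t=1,\dots,T$,

$$
x_t=\Lambda h_t+e_t,\qquad h_t=\Phi_1h_{t-1}+\dots+\Phi_ph_{t-p}+\eta_t. \tag{2.1}
$$

The $N\times r$ matrix $\Lambda=[\Lambda^f\ \Lambda^g]$ has rows $\lambda_i'$. Put $\Sigma_e=(\sigma_{ij})=\mathbb E[e_te_t']$, $\Phi_e=\operatorname{diag}(\Sigma_e)$ and $\psi_t=(h_{t-1}',\dots,h_{t-p}')'$.

### 2.2 Estimation of the regularized FAVAR model

Let $S_x=T^{-1}\sum_tx_tx_t'$. For $\mu_1,\mu_2\ge0$, define

$$
\begin{aligned}
\mathcal L(B,D)&=\log|BB'+D|+\operatorname{tr}\left[S_x(BB'+D)^{-1}\right],\\
P(B)&=\mu_1\sum_{i}\sum_{k\le r_1}|b_{ik}|+\mu_2\sum_i\sum_{k>r_1}|b_{ik}|.
\end{aligned}
$$

We call $(B,D)$ admissible if $B\in\mathbb R^{N\times r}$ and $D=\operatorname{diag}(\phi_1,\dots,\phi_N)$ with all $\phi_i\in[\delta^{-1},\delta]$, where $\delta$ is a large constant. The estimator $(\tilde\Lambda,\tilde\Phi_e)$ is any admissible minimizer of $\mathcal L+P$. This is problem (2.6) of DS, with the variance bounds used in their appendix. A minimizer exists because the criterion is continuous and tends to infinity with $\|B\|$.

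We use the factor scores

$$
z_t=\left(I_r+\tilde\Lambda'\tilde\Phi_e^{-1}\tilde\Lambda\right)^{-1}\tilde\Lambda'\tilde\Phi_e^{-1}x_t. \tag{2.2}
$$

Up to an invertible matrix, these are the generalized least squares (GLS) scores based on all $r$ columns. DS apply GLS to the first $r_1$ columns only. Even at the true parameters, this leaves the error term $(\Lambda^{f\prime}\Phi_e^{-1}\Lambda^f)^{-1}\Lambda^{f\prime}\Phi_e^{-1}\Lambda^gg_t$, which need not vanish and is missing from their equation (A.7).

### 2.3 Estimation of the idiosyncratic covariance matrix

Let $\tilde S=T^{-1}\sum_t(x_t-\tilde\Lambda z_t)(x_t-\tilde\Lambda z_t)'$. For a threshold $\tau$, the estimator $\tilde\Sigma_e^\tau$ keeps the diagonal of $\tilde S$ and replaces every other entry $s$ by $\operatorname{sign}(s)(|s|-\tau)_+$.

### 2.4 Identification restrictions

The criterion $\mathcal L+P$ does not involve the observations $g_t$. We use them to choose coordinates for the scores. Let $\check f_t=\Gamma z_t$, where $\Gamma$ is any $r_1\times r$ matrix such that

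$$
\frac1T\sum_t\check f_t\check f_t'=I_{r_1},\qquad \frac1T\sum_t\check f_tg_t'=0. \tag{2.3}
$$

These are sample versions of restrictions that DS place on the true factors. Such a $\Gamma$ exists whenever the $z_t$ span $\mathbb R^r$. We set

$$
\check h_t=(\check f_t',g_t')',\qquad \check\Lambda=\tilde\Lambda\cdot\frac1T\sum_tz_t\check h_t', \tag{2.4}
$$

and let $\check\Phi_1,\dots,\check\Phi_p$ be the least squares VAR coefficients of $\check h_t$.

For any orthogonal $r_1\times r_1$ matrix $R_1$, the pairs $(\Lambda^f,f_t)$ and $(\Lambda^fR_1',R_1f_t)$ generate the same data. The assumptions below do not distinguish between them. Consistency can therefore hold only up to such a matrix, whatever the estimator.

## 3 Asymptotic properties

**Assumption 3.1** (Data generating process). There are constants $c\in[1,\delta]$, $a\in(0,1]$ and $\beta\in[1/2,1]$ such that:

(i) $(h_t,e_t)$ is strictly stationary with mean zero, $\mathbb E[e_th_t']=0$ and $\mathbb E[h_th_t']=I_r$.

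(ii) The eigenvalues of $\Lambda'\Lambda/N^\beta$ lie in $[c^{-1},c]$.

(iii) Every coordinate $y$ of $(h_t,e_t)$ satisfies $\mathbb P(|y|>s)\le\exp(1-(s/c)^a)$ for $s>0$.

(iv) The strong mixing coefficients of $(h_t,e_t)$ satisfy $\alpha(n)\le\exp(-n^a/c)$.

(v) The eigenvalues of $\Sigma_e$ lie in $[c^{-1},c]$, and $\|\Lambda\|_{\max}\le c$.

(vi) The VAR in (2.1) is stable and does not depend on $N$. Its innovations are iid with mean zero and nonsingular covariance matrix $\Omega$.

These conditions follow from Assumption 3.1 of DS, together with their normalization of the factor covariance and the nondegeneracy implicit in their VAR regression. We do not need their conditions that $\sum_tf_tg_t'=0$ and that $\eta$ and $e$ are independent.

Let $L_N\le rN$ count the nonzero entries of $\Lambda$, and let $S_N$ be the largest number of nonzero entries in a row of $\Sigma_e$. Put

$$
\mu=\max(\mu_1,\mu_2),\qquad d_T=\frac{\log N^\beta}{N}+\frac{\log N}{N^\beta T},\qquad \rho_T=\mu+\sqrt{\frac{N(d_T+\mu)}{L_N}}.
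$$

**Assumption 3.2** (Sparsity). $S_N^2d_T\to0$ and $S_N\mu\to0$.

This is the sparsity assumption of DS. We use only its consequences $\mu\to0$ and $S_N=o(\sqrt N)$.

Theorem 3.1 of DS asserts that their estimators satisfy

$$
\begin{gathered}
\frac1N\|\tilde\Lambda-\Lambda\|_F^2=\mathcal O_p(\rho_T),\qquad
\frac1N\|\tilde\Phi_e-\Phi_e\|_F^2=\mathcal O_p\left(\frac{\log N}N+\frac{\log N}T\right),\\
\|\tilde f_t-f_t\|=o_p(1),\qquad \|\tilde\Sigma_e^\tau-\Sigma_e\|=\mathcal O_p(S_N\rho_T).
\end{gathered} \tag{3.1}
$$

Its fifth assertion, on the VAR coefficients, equates a norm with a matrix and omits a normalizing factor. We read it as the usual least squares expansion with an $o_p(1)$ remainder.

**Proposition 3.1** (Inconsistency of the penalized loadings). *Let Assumption 3.1 hold with $\beta=1$, and let $\mu N\to\infty$. With probability tending to one, every admissible $(B,D)$ for which $B$ is a local minimizer of $\mathcal L(\cdot,D)+P$ satisfies*

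$$
\min_{R'R=I_r}\ \frac1N\|B-\Lambda R\|_F^2>\frac1{4c}.
$$

The proof is in Section A.2. For an explicit counterexample, take the following design:

- $h_t$ is iid and uniform on the vectors $\pm\sqrt r\,\iota_k$, $k\le r$;
- $e_t$ is iid $\mathcal N(0,I_N)$ and independent of the factors;
- $\lambda_i=\iota_k$ when $i\equiv k \pmod r$;
- $T=N^2$ and $\mu_1=\mu_2=N^{-1/2}$.

Then $f_tg_t'=0$, $L_N=N$ and $S_N=1$, and all assumptions of DS hold. Since $\rho_T=\mathcal O(N^{-1/4})$, the proposition contradicts (3.1) under every choice of signs, column order or rotation. It also covers minimizers over the set $\Psi_\delta$ in the appendix of DS, because that set restricts $B$ only by strict inequalities.

The faulty step is inequality (A.5) of DS. Its left side vanishes at $\tilde\Lambda=\Lambda A$ for every invertible $A$, so it cannot control $\tilde\Lambda-\Lambda$.

To state the corrected theorem, define

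$$
\varepsilon=\sqrt{\frac{\log N}T},\qquad
v=\frac{\log N}{N^\beta}+\frac{N^{1-\beta}(\log N)^{6/a}}T,\qquad
q=\left(\frac{\mu^2L_N}{N^{2\beta}}\right)^{1/3}.
$$

Here $v$ measures the effect of the noise and $q$ that of the penalty. Since $\beta\ge1/2$, we have $q\lesssim\mu^{2/3}\to0$.

**Theorem 3.2** (Consistency after normalization). *Let Assumptions 3.1 and 3.2 hold, and let $N,T\to\infty$ with $v\to0$. With probability tending to one, the estimators of Section 2 are well defined. There is a random orthogonal matrix $R=\operatorname{diag}(R_1,I_{r_2})$ for which the following hold.*

*(a) The loadings satisfy*

$$
\frac1N\|\check\Lambda-\Lambda R'\|_F^2=\mathcal O_p\left(N^{\beta-1}(v+q)\right).
$$

*(b) The idiosyncratic variances satisfy*

$$
\frac1N\|\tilde\Phi_e-\Phi_e\|_F^2=\mathcal O_p\left(N^{-1}+\varepsilon^2+N^{\beta-1}(v+q)(v+q^2)\right).
$$

*(c) The factors satisfy $T^{-1}\sum_t\|\check f_t-R_1f_t\|^2=\mathcal O_p(v)$ and, for each $t\le T$,*

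$$
\|\check f_t-R_1f_t\|^2=\mathcal O_p\left((v+q)L_NN^{-\beta}+N^{2-2\beta}\varepsilon^2+N^{1-\beta}v^2\right).
$$

*(d) Let $\nu=\sqrt{S_N}\,N^{-\beta}+N^{(1-\beta)/2}\varepsilon+v+q^2$. There is a constant $C_*$ such that, for thresholds $\tau\ge C_*\nu$,*

$$
\|\tilde\Sigma_e^\tau-\Sigma_e\|=\mathcal O_p(S_N\tau).
$$

*(e) For $j=1,\dots,p$,*

$$
R'\check\Phi_jR-\Phi_j=\Big(\sum_{t>p}\eta_t\psi_t'\Big)\Big(\sum_{t>p}\psi_t\psi_t'\Big)^{-1}(\iota_j\otimes I_r)+\mathcal O_p(\sqrt v)=o_p(1).
$$

The proof is in Section A.3. For $\beta=1$, the condition $v\to0$ reduces to $(\log N)^{6/a}=o(T)$, so $N$ may be much larger than $T$. It is nevertheless stronger than the condition $\log N=o(T)$ in the statement of DS. Their proof assumes $N\log N=o(T)$ in Lemma A.7, and under that condition we recover their rates.

**Corollary 3.3** (The original rates). *Let Assumptions 3.1 and 3.2 hold, and let $N\to\infty$ with $N\log N=o(T)$.*

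*(i) For every $\beta\in[1/2,1]$ we have $v\to0$ and $N^{-1}\|\check\Lambda-\Lambda R'\|_F^2=\mathcal O_p(\rho_T)$. The average squared errors of the variances and of the factors are $o_p(1)$, and (e) holds.*

*(ii) Suppose also that $L_N=\mathcal O(N^\beta)$, and take $\tau=N^{-\beta/2}+\varepsilon$. Then*

$$
\begin{gathered}
\frac1N\|\tilde\Phi_e-\Phi_e\|_F^2=\mathcal O_p\left(\frac1N+\frac{\log N}T\right),\qquad \|\check f_t-R_1f_t\|=o_p(1),\\
\|\tilde\Sigma_e^\tau-\Sigma_e\|=\mathcal O_p(S_NN^{-\beta/2})=\mathcal O_p(S_N\rho_T).
\end{gathered}
$$

For $\beta=1$, the extra condition in (ii) is automatic and $\tau$ is exactly the threshold of DS. For $\beta<1$, the condition says that the factors are weak because few series load on them, and our threshold is larger than theirs. If $L_N/N^\beta\to\infty$, parts (b)–(d) of the theorem remain valid but need not imply the last three claims in (3.1). We do not settle those claims in that range.

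## 4 Conclusions

The $L_1$-penalized likelihood estimates the factor space consistently, but it can distort the scale of the loadings. Normalizing the scores with the observed factors repairs this, and consistency then follows from regression arguments. The normalization need not preserve the zeros of $\tilde\Lambda$. Recovering a particular sparse rotation would require an additional identifying assumption.

# Appendix

## A Proofs

Let $X,E,H,G,\check H$ be the matrices whose $t$-th columns are $x_t,e_t,h_t,g_t,\check h_t$ **divided by $\sqrt T$**. Thus $X=\Lambda H+E$ and $S_x=XX'$. The $i$-th rows of $X$, $E$ and $B$ are $X_i$, $E_i$ and $b_i'$. Throughout, $N$ and $T$ are sufficiently large.

### A.1 Sample moments

We use three general inequalities, and only in this subsection.

- *Bernstein inequality* (Merlevède, Peligrad and Rio, 2011, Theorem 1 with Remarks 1 and 3). Let $(y_t)$ be centered, with $\alpha(n)\le\exp(-n^{\gamma_1}/b)$ and $\mathbb P(|y_t|>s)\le\exp(1-(s/b)^{\gamma_2})$. Suppose $1/\gamma:=1/\gamma_1+1/\gamma_2>1$. For a constant $C=C(b,\gamma_1,\gamma_2)$ and all $T\ge4$ and $x>1$,
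$$
\mathbb P\Big(\Big|\sum_{t\le T}y_t\Big|\ge x\Big)\le T\exp(-x^\gamma/C)+2\exp(-x^2/(CT)).
$$
- *Covariance inequality* (Davydov, 1968). If the σ-fields generated by $y_1$ and $y_2$ have strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(y_1,y_2)|\le12\,\alpha^{1/2}(\mathbb Ey_1^4\,\mathbb Ey_2^4)^{1/4}$.
- *Golden–Thompson inequality* (see Forrester and Thompson, 2014). For symmetric matrices $U$ and $Y$, $\operatorname{tr}\exp(U+Y)\le\operatorname{tr}[\exp(U)\exp(Y)]$.

**Lemma A.1.** *If Assumption 3.1 holds and $v\to0$, then with probability tending to one*

$$
\|EE'-\Sigma_e\|_{\max}+\|EH'\|_{\max}+\|HH'-I_r\|_{\max}\lesssim\varepsilon,\qquad \|E\|^2\le N^\beta v. \tag{A.1}
$$

**Proof.** Apply the Bernstein inequality to the centered products of two coordinates of $(h_t,e_t)$, with $\gamma_1=a$, $\gamma_2=a/2$ and $x=C_0\sqrt{T\log N}$. The total failure probability is at most

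$$
(N+r)^2\left[T\exp(-T^{a/6}/C)+2N^{-C_0^2/C}\right].
$$

This tends to zero for large $C_0$, since $v\to0$ implies $\log N=o(T^{a/6})$. The first bound follows.

For the second, choose an integer $m\lesssim(\log N)^{1/a}$ with $\alpha(m)\le N^{-4}$ and $\mathbb P(\|e_t\|_{\max}>m)\le N^{-2}$. Let

$$
Y_t=\frac{e_te_t'}{Nm^2}\,\mathbf 1\{\|e_t\|_{\max}\le m\}.
$$

Then $0\preceq Y_t\preceq I_N$, so $\exp(Y_t)\preceq I_N+2Y_t$. By Cauchy–Schwarz and $\mathbb E\|e_t\|^4\lesssim N^2$, the discarded part of $e_te_t'$ has expected norm $\mathcal O(1)$.

Let $t_1<\dots<t_n$ be the dates in one residue class modulo $m$. Put $U_k=\sum_{j\le k}Y_{t_j}$ and $\Theta_k=\exp(U_k)/\operatorname{tr}\exp(U_k)$. The Golden–Thompson inequality gives

$$
\log\operatorname{tr}\exp(U_k)-\log\operatorname{tr}\exp(U_{k-1})\le2\operatorname{tr}(\Theta_{k-1}Y_{t_k})\le\frac{2\,e_{t_k}'\Theta_{k-1}e_{t_k}}{Nm^2}.
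$$

The matrix $\Theta_{k-1}$ is positive definite, has trace one, and depends only on dates up to $t_k-m$. Applying the covariance inequality to each of its entries,

$$
\mathbb E[e_{t_k}'\Theta_{k-1}e_{t_k}]\le\|\Sigma_e\|+CN^2\alpha(m)^{1/2}\lesssim1.
$$

Hence $\mathbb E\|U_n\|\le\mathbb E\log\operatorname{tr}\exp(U_n)\le\log N+Cn/(Nm^2)$. Summing over the $m$ classes,

$$
\mathbb E\|EE'\|\lesssim1+\frac{Nm^3\log N}T\lesssim\frac{N^\beta v}{\log N}.
$$

Markov's inequality completes the proof. ∎

### A.2 The likelihood and the scale of the loadings

For admissible $(B,D)$, put

$$
\Sigma=BB'+D,\qquad V=(I_r+B'D^{-1}B)^{-1},\qquad W=B'\Sigma^{-1}=VB'D^{-1},\qquad Z=WX.
$$

Since $BW=I_N-D\Sigma^{-1}$ and $BVB'=BWD$, we have, uniformly in $(B,D)$,

$$
\|BW\|+\|BVB'\|\lesssim1. \tag{A.2}
$$

The regression form of the likelihood is

$$
\begin{aligned}
\mathcal L(B,D)=\min_{Z_0,\ V_0\succ0}\Big\{&\sum_i\Big[\log\phi_i+\frac{\|X_i-b_i'Z_0\|^2+b_i'V_0b_i}{\phi_i}\Big]\\
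&+\|Z_0\|_F^2+\operatorname{tr}V_0-\log|V_0|-r\Big\},
\end{aligned} \tag{A.3}
$$

and the minimum is attained at $(Z,V)$. Indeed, the terms in $Z_0$ form a ridge regression with solution $Z$ and value $\operatorname{tr}(X'\Sigma^{-1}X)$. The remaining terms are $\log|D|+\operatorname{tr}(V_0V^{-1})-\log|V_0|-r$. They are smallest at $V_0=V$, where they equal $\log|D|+\log|I_r+B'D^{-1}B|=\log|\Sigma|$.

**Proof of Proposition 3.1.** At a local minimizer, the derivative of $s\mapsto\mathcal L(sB,D)+sP(B)$ vanishes at $s=1$. Therefore

$$
P(B)=2\|Z\|_F^2-2\operatorname{tr}(B'\Sigma^{-1}B)\le2\|Z\|_F^2.
$$

Suppose $\|B-\Lambda R\|_F\le\frac12\sqrt{N/c}$ for some orthogonal $R$. Then all singular values of $B$ are at least $\frac12\sqrt{N/c}$, and (A.2) gives

$$
\|Z\|_F^2\lesssim N^{-1}\|BWX\|_F^2\lesssim N^{-1}\|X\|_F^2.
$$

Moreover, each column of $B$ has inner product at least $N/(2c)$ with the corresponding column of $\Lambda R$. The entries of $\Lambda R$ are bounded, so each column of $B$ has $L_1$ norm $\gtrsim N$. Hence $P(B)\gtrsim\mu N$.

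It follows that $\mu N\lesssim N^{-1}\|X\|_F^2$. The right side has bounded expectation, so this event has probability tending to zero. ∎

### A.3 Consistency of the normalized estimator

From now on $(B,D)=(\tilde\Lambda,\tilde\Phi_e)$, so the columns of $Z$ are $z_t/\sqrt T$. We work on the event (A.1) and put

$$
K=N^\beta(v+q),\qquad\Delta=BZ-\Lambda H,\qquad M=\operatorname{diag}(\mu_1I_{r_1},\mu_2I_{r_2}).
$$

The definitions give $K=o(N^\beta)$, $\log N+N\varepsilon^2\le K$ and $N^{-\beta}+\varepsilon^2\le v$. The residual matrix is $X-BZ=E-\Delta$. We write $\Delta_i$ for the $i$-th row of $\Delta$.

The first step bounds the error in the common component.

**Lemma A.2.** $\ \|\Delta\|_F^2+P(B)\lesssim K$.

**Proof.** Dropping nonnegative terms at the minimum in (A.3) gives

$$
\mathcal L(B,D)\ge\log|D|+\|D^{-1/2}(E-\Delta)\|_F^2.
$$

We compare $(B,D)$ with $(s\Lambda,D)$, where $s=K^{-1/2}\le1$. Taking $Z_0=H/s$ in (A.3), the penalized criterion at this point is at most

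$$
\log|D|+\|D^{-1/2}E\|_F^2+K\|H\|_F^2+\log|I_r+s^2\Lambda'D^{-1}\Lambda|+sP(\Lambda).
$$

The last three terms are $\mathcal O(K)$, because the logarithm is $\mathcal O(\log N)$ and

$$
P(\Lambda)\le\mu\sqrt{L_N}\,\|\Lambda\|_F\lesssim(N^\beta q)^{3/2}\le K^{3/2}.
$$

Since $\Delta$ has rank at most $2r$, optimality of $(B,D)$ yields

$$
\delta^{-1}\|\Delta\|_F^2+P(B)\le2\operatorname{tr}(E'D^{-1}\Delta)+CK\le2\delta\sqrt{2r}\,\|E\|\,\|\Delta\|_F+CK.
$$

The claim follows from $\|E\|^2\le K$. ∎

The second step removes the distortion of scale. Put $A=W\Lambda$ and $\bar\Lambda=BA$, with rows $\bar\lambda_i'$.

**Lemma A.3.** *The matrix $A$ is invertible. With $J=A^{-1}W$ and $\bar V=A^{-1}V(A^{-1})'$,*

$$
\|\bar\Lambda-\Lambda\|_F^2\lesssim K,\qquad\|J\|^2+\|\bar V\|\lesssim N^{-\beta},\qquad\|A^{-1}M\|\lesssim v+q.
$$

**Proof.** We have $(\bar\Lambda-\Lambda)H=\Delta-BWE$. The matrix $BWE$ has rank at most $r$, and $HH'=I_r+o(1)$. The first bound thus follows from Lemma A.2 and (A.2).

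Consequently $\Lambda'\bar\Lambda=\Lambda'\Lambda+o(N^\beta)$ is invertible, and $Q=(\Lambda'\bar\Lambda)^{-1}\Lambda'$ satisfies $\|Q\|^2+\|Q\|_{\max}\lesssim N^{-\beta}$. Since $QBA=I_r$, we have $A^{-1}=QB$ and

$$
J=Q(BW),\qquad\bar V=Q(BVB')Q',\qquad A^{-1}M=Q(BM).
$$

The bounds on $J$ and $\bar V$ follow from (A.2). The last bound holds because the absolute entries of $BM$ sum to $P(B)\lesssim K$. ∎

Since $J\Lambda=I_r$, the transformed scores $\bar H=A^{-1}Z$ satisfy

$$
\bar H=H+JE,\qquad\|JE\|_F\lesssim\sqrt v,\qquad\bar H\bar H'=I_r+\mathcal O(\sqrt v). \tag{A.4}
$$

Using $\|E_i\|\lesssim1$, we also obtain

$$
\|\bar HE_i'\|\le\|HE_i'\|+\|JE\|\,\|E_i\|\lesssim\sqrt v. \tag{A.5}
$$

The third step bounds each row.

**Lemma A.4.** *Uniformly in $i$, we have $\|\bar\lambda_i-\lambda_i\|+\|\Delta_i\|\lesssim\sqrt v+q$. If $\lambda_i=0$, then $\|\bar\lambda_i\|\lesssim\|\bar HE_i'\|$.*

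**Proof.** The quadruple $(B,D,Z,V)$ jointly minimizes the expression in braces in (A.3) plus $P(B)$. The first order condition in $b_i$ is therefore

$$
(ZZ'+V)b_i=ZX_i'-\tfrac12\phi_iM\xi_i,
$$

where $\xi_i\in[-1,1]^r$ is a subgradient of the $L_1$ norm at $b_i$. Multiply by $A^{-1}$ and substitute $X_i=\lambda_i'\bar H-\lambda_i'JE+E_i$. This gives

$$
(\bar H\bar H'+\bar V)(\bar\lambda_i-\lambda_i)=\bar HE_i'-\left[\bar H(JE)'+\bar V\right]\lambda_i-\tfrac12\phi_iA^{-1}M\xi_i. \tag{A.6}
$$

The matrix on the left has eigenvalues at least $1/2$. The right side is $\mathcal O(\sqrt v+q)$ by Lemma A.3, (A.4) and (A.5). This bounds $\bar\lambda_i-\lambda_i$, and hence also

$$
\Delta_i=(\bar\lambda_i-\lambda_i)'\bar H+\lambda_i'JE. \tag{A.7}
$$

If $\lambda_i=0$, multiply (A.6) by $\bar\lambda_i'$ and use $\bar\lambda_i'A^{-1}M\xi_i=b_i'M\xi_i\ge0$. Then $\frac12\|\bar\lambda_i\|^2\le\bar\lambda_i'\bar HE_i'$, which gives the second claim. ∎

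**Proof of Theorem 3.2.** By (A.4), $Z$ has rank $r$, so $\Gamma$ exists. For $\bar\Gamma=\Gamma A$, the restrictions (2.3) read $\bar\Gamma\bar H\bar H'\bar\Gamma'=I_{r_1}$ and $\bar\Gamma\bar HG'=0$. The first gives $\bar\Gamma\bar\Gamma'=I_{r_1}+\mathcal O(\sqrt v)$. Since $\bar HG'=[0\ \ I_{r_2}]'+\mathcal O(\sqrt v)$, the second shows that the last $r_2$ columns of $\bar\Gamma$ are $\mathcal O(\sqrt v)$.

The first $r_1$ columns of $\bar\Gamma$ therefore form a matrix with singular values $1+\mathcal O(\sqrt v)$. Let $R_1$ be its orthogonal polar factor. Then $\bar\Gamma=[R_1\ \ 0]+\mathcal O(\sqrt v)$. As $\check f_t=\bar\Gamma(h_t+Je_t)$, we obtain

$$
\|\check f_t-R_1f_t\|\lesssim\sqrt v\,\|h_t\|+\|Je_t\|,\qquad\|\check H-RH\|_F\lesssim\sqrt v. \tag{A.8}
$$

*Part (a).* We have $\check\Lambda=(\Lambda H+\Delta)\check H'$ and $H\check H'=R'+\mathcal O(\sqrt v)$. Hence

$$
\|\check\Lambda-\Lambda R'\|_F^2\lesssim N^\beta v+\|\Delta\|_F^2\lesssim K.
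$$

*Part (b).* By joint minimality in (A.3), $\phi_i$ is the point of $[\delta^{-1},\delta]$ nearest to $\|E_i-\Delta_i\|^2+b_i'Vb_i$. This interval contains $\sigma_{ii}$. If $\Pi$ is the orthogonal projection onto the row space of $\Delta$, it follows that

$$
|\phi_i-\sigma_{ii}|\lesssim\varepsilon+\|\Delta_i\|\left(\|E_i\Pi\|+\|\Delta_i\|\right)+b_i'Vb_i.
$$

Here $\|E\Pi\|_F^2\le2r\|E\|^2\lesssim K$ and $\sum_ib_i'Vb_i\le r\|BVB'\|\lesssim1$. Squaring, summing and using Lemmas A.2 and A.4 gives

$$
\|D-\Phi_e\|_F^2\lesssim N\varepsilon^2+(v+q^2)K+1. \tag{A.9}
$$

*Part (c).* The average bound is contained in (A.8). For a single date, write

$$
J=\bar V\bar\Lambda'D^{-1}=\bar V(\Phi_e^{-1}\Lambda+\Xi)',\qquad\Xi=D^{-1}\bar\Lambda-\Phi_e^{-1}\Lambda. \tag{A.10}
$$

Lemma A.3, (A.9) and the boundedness of the $\lambda_i$ give $\|\Xi\|_F^2\lesssim K$. Let $\mathcal I=\{i:\lambda_i\ne0\}$, which has at most $L_N$ elements. By Lemma A.4, the squared norms of the rows of $\Xi$ outside $\mathcal I$ sum to at most a constant times

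$$
\|\bar HE'\|_F^2\lesssim\|HE'\|_F^2+\|JE\|_F^2\|E\|^2\lesssim N\varepsilon^2+N^\beta v^2.
$$

Applying Cauchy–Schwarz on $\mathcal I$ and on its complement,

$$
N^{2\beta}\|Je_t\|^2\lesssim\|\Lambda'\Phi_e^{-1}e_t\|^2+K\sum_{i\in\mathcal I}e_{it}^2+(N\varepsilon^2+N^\beta v^2)\|e_t\|^2.
$$

The right side has expectation $\mathcal O(N^\beta+KL_N+N^2\varepsilon^2+N^{1+\beta}v^2)$. Assumption 3.1(ii) and (v) imply $L_N\gtrsim N^\beta$, so both $N^{-\beta}$ and $v$ are $\mathcal O((v+q)L_NN^{-\beta})$. Markov's inequality and (A.8) give the claim.

*Part (d).* By (A.10) and Lemmas A.3 and A.4, $\|J\|_{\max}\lesssim N^{-\beta}$. Each column of $\Sigma_e$ has $L_1$ norm at most $c\sqrt{S_N}$. Hence

$$
\|JEE_j'\|\le\|J\Sigma_e\iota_j\|+\|J\|\,\|(EE'-\Sigma_e)\iota_j\|\lesssim\sqrt{S_N}\,N^{-\beta}+N^{(1-\beta)/2}\varepsilon.
$$

Together with (A.5), (A.7) and Lemma A.4, this gives $|\Delta_iE_j'|+|\Delta_i\Delta_j'|\lesssim\nu$ for all $i,j$. Since $\tilde S=(E-\Delta)(E-\Delta)'$ and $\varepsilon\le\nu$, we have $\|\tilde S-\Sigma_e\|_{\max}\le C_*\nu$ for some constant $C_*$.

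For $\tau\ge C_*\nu$, thresholding reproduces every zero of $\Sigma_e$ and leaves an error of at most $2\tau$ in every other entry. The spectral norm of a symmetric matrix is at most its largest absolute row sum. Thus $\|\tilde\Sigma_e^\tau-\Sigma_e\|\le2S_N\tau$.

*Part (e).* The VAR fitted to $R'\check h_t$ has coefficients $R'\check\Phi_jR$. By (A.8) and Cauchy–Schwarz, its sample second moments at lags $0,\dots,p$ differ from those of $h_t$ by $\mathcal O(\sqrt v)$.

By the ergodic theorem, $T^{-1}\sum_{t>p}\eta_t\psi_t'\to0$ and $T^{-1}\sum_{t>p}\psi_t\psi_t'\to\mathbb E[\psi_t\psi_t']$ in probability. The latter limit is nonsingular. Indeed, if $\sum_ju_j'h_{t-j}=0$ almost surely, taking covariances with $\eta_{t-1},\dots,\eta_{t-p}$ in turn gives $\Omega u_1=\dots=\Omega u_p=0$.

Therefore $R'\check\Phi_jR$ differs by $\mathcal O_p(\sqrt v)$ from the least squares estimator based on $h_t$. The error of that estimator is the leading term in (e), and it is $o_p(1)$. ∎

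**Proof of Corollary 3.3.** If $N\log N=o(T)$, then $v\lesssim(\log N)^{6/a}N^{-\beta}$. Since $L_N\le rN$,

$$
N^{\beta-1}(v+q)\lesssim\frac{(\log N)^{6/a}}N+\mu^{2/3}\lesssim\sqrt{\frac{\log N}N}+\sqrt\mu\lesssim\rho_T.
$$

Part (i) now follows from Theorem 3.2.

If $L_N=\mathcal O(N^\beta)$, then $q=o(N^{-\beta/3})$. As $v=o(N^{-2\beta/3})$, we get $(v+q)(v+q^2)=o(N^{-\beta})$, which gives the rate for the variances. All three terms of the single-date bound in (c) tend to zero, because $\beta\ge1/2$ and $N\varepsilon^2\to0$.

Finally, $S_N=o(\sqrt N)$ and $N\varepsilon^2\to0$ give $\nu=o(N^{-\beta/2})$. Hence (d) applies to $\tau=N^{-\beta/2}+\varepsilon$, and

$$
\tau\lesssim N^{-\beta/2}\lesssim\sqrt{Nd_T/L_N}\le\rho_T.
$$

This proves (ii). ∎
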